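\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{listings}
\usepackage{booktabs}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\op}[1]{\texttt{#1}}
\newcommand{\smartparagraph}[1]{\subsubsection*{#1}}

\title{The Price of Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Lower Bounds for Concurrent Data Structures with an Online Abstract State}

\begin{document}

\begin{abstract}
A proof by hindsight may linearize read-only operations in retrospect, but it has to commit to each change of the abstract state as the execution unfolds. Some algorithms defy this discipline. We show that they cannot always be replaced by equally fast algorithms that obey it. Consider a deterministic set with $n$ threads, $n$ keys, constant-step updates, and an atomic scan. If its abstract state can be fixed online, a scan takes $\Omega(n^2)$ steps in the worst case with read, write, swap, and compare-and-swap on cells of any size. It takes $n^2/\mathrm{polylog}\,n$ steps with arbitrary single-cell primitives on $O(\log n)$-bit words. Both bounds hold even if each key has one writer, a setting in which $O(n)$ steps suffice without the discipline. We match the first bound with a new wait-free algorithm that uses unbounded cells. Our technique also shows that a deterministic queue with an online abstract state needs $\Omega(\log n/\log\log n)$ steps per enqueue on $O(\log n)$-bit words, where the Herlihy--Wing queue needs two.
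\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A linearizability proof has to say when each operation takes effect~\cite{HW90}, and the answer often depends on events that have not happened yet. Hindsight reasoning~\cite{ORVYY10,Feldman20} resolves this for \emph{pure} operations, those that leave the abstract state unchanged. The proof maintains one abstract state alongside the execution, and a pure operation later picks a past state that justifies its result. Meyer, Wies, and Wolff~\cite{MWW22,MWW23} built a separation logic around this principle and automated it for a range of search structures. They also noted where it stops. It does not cover algorithms like the Herlihy--Wing queue, in which \emph{impure} operations have future-dependent linearization points. Such algorithms are verified with heavier tools: prophecy variables~\cite{Jung20}, reordering of past events~\cite{Delbianco17}, or sets of possible abstract states~\cite{JJYH24}.

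We ask whether anything is lost by staying within hindsight. If every algorithm could be replaced by an equally fast one whose abstract state is fixed online, designers could target the simpler logic at no cost. We show that there is a cost, already for search structures, and we determine it.

\smartparagraph{Running Example}
Figure~\ref{fig:fast} shows a set over the keys $1,\dots,n$ that is shared by $n$ threads. Besides the usual operations it offers \op{scan}, the range query that returns all keys present. The algorithm adapts the timestamping technique of Wei et al.~\cite{Wei21}.

\begin{figure}[t]
\begin{minipage}[t]{.47\linewidth}
\begin{lstlisting}
var B[1..n] = 0    // versions
var A[1..n] = []   // logs
var C = 0          // clock

procedure search(x) {
  v = B[x]; publish({x: v}); return odd(v)
}
procedure insert(x) {  // delete is dual
  v = B[x]
  if (odd(v)) { publish({x: v}); return false }
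  old = CAS(B[x], v, v+1)
  publish({x: v+1}); return old == v
}
procedure tick() {
  c = C; CAS(C, c, c+1); return c
}
\end{lstlisting}
\end{minipage}\hfill
\begin{minipage}[t]{.49\linewidth}
\begin{lstlisting}
procedure publish(K) {  // log is thread-local
  log = log ++ (K,$\bot$); A[me] = log
  log = stamp(me, log)
}
procedure stamp(i, l) {
  s = C; l2 = l with $\bot$ replaced by s
  old = CAS(A[i], l, l2)
  return (old == l) ? l2 : old
}
procedure scan() {
  c = tick()
  for (i in 1..n) {
    l[i] = A[i]
    if (l[i] ends in $\bot$) l[i] = stamp(i, l[i])
  }
  return view(l, c)
}
\end{lstlisting}
\end{minipage}
\caption{A set with five-step updates and linear scans. \op{CAS} returns the old value. The vector \op{\{x:\,v\}} is $v$ at key $x$ and $0$ elsewhere. The local function \op{view(l,c)} takes the pointwise maximum of all vectors in the logs \op{l} with stamp at most \op{c}, and returns the keys at which this maximum is odd.}
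\label{fig:fast}
\end{figure}

Every key has a version number, which is odd when the key is present. An update advances the version and then publishes it in a log, stamped with the value of a shared clock. A scan advances the clock and reports the entries with an older stamp. If it meets an entry without a stamp, it supplies one.

Now let an insert append its entry and read the clock, let a scan advance the clock, and let a second insert run to completion. The first insert takes effect at the clock read whose value ends up in its entry. This may be its own read, which precedes the second insert. It may also be the scanner's read, which follows the second insert. The race is decided only after the second insert has returned. So the natural proof cannot name the past abstract states at that moment. Our main theorem implies that, for large $n$, no other proof can do so either, and that every algorithm with the same step bounds has the same problem.

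\smartparagraph{Contributions}
We call an implementation \emph{hindsight linearizable} if its executions can be linearized so that the sequence of abstract states is only ever extended. Everything else may be decided in retrospect. All our results concern deterministic implementations and worst-case numbers of shared-memory steps, where each step accesses one cell.

Our first contribution is a lower bound for scans (Theorem~\ref{thm:scan}). If a hindsight linearizable set with $n$ threads and $n$ keys performs updates in $k$ steps, then some scan takes
\[
  n^2/g^{O(k)}
\]
steps. The parameter $g$ depends on the primitives. It is $2$ for read, write, swap, and compare-and-swap (CAS) on cells of any size, and $w+1$ for arbitrary primitives on $w$-bit cells. One scan and one writer per key suffice, so the bound also holds for atomic snapshots. For these, Jayanti's algorithm~\cite{Jayanti05} achieves constant-step updates and linear scans with CAS on machine words. Algorithms of this efficiency therefore need impure future-dependent linearization points, whichever single-word instructions they use.

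Our second contribution is a matching algorithm (Theorem~\ref{thm:upper}). With CAS on unbounded cells, there is a wait-free hindsight linearizable set with five-step updates and $O(n^2)$-step scans. Spending more steps on updates reduces the scan cost exponentially, as the lower bound permits. For constant-step updates in this model, hindsight thus costs exactly a factor of $\Theta(n)$ over Figure~\ref{fig:fast}.

Our third contribution concerns the example named in~\cite{MWW22}. A hindsight linearizable queue whose dequeues make progress in isolation needs $\Omega(\log n/\log g)$ steps per enqueue (Theorem~\ref{thm:queue}). The two-step enqueue of Herlihy and Wing cannot be had without its future dependence.

\begin{table}[t]
\caption{Worst-case steps. The first two rows assume $O(1)$-step updates.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Operation & Primitives & Linearizable & Hindsight linearizable\\
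\midrule
set scan & read, write, CAS; unbounded cells & $O(n)$ & $\Theta(n^2)$\\
snapshot scan & arbitrary; $O(\log n)$-bit cells & $O(n)$ \cite{Jayanti05} & $\geq n^2/\mathrm{polylog}\,n$\\
enqueue & arbitrary; $O(\log n)$-bit cells & $2$ \cite{HW90} & $\Omega(\log n/\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:results} summarizes the bounds. Its entries for small cells refer to executions with polynomially many operations, which are all that our lower bounds need. We make no claim about sets without range queries, randomized algorithms, or primitives that access several cells.

\section{Overview}
\label{sec:overview}

A hindsight proof must decide where an update stands relative to every operation that has returned. The lower bounds construct executions in which the memory holds too little information to honor this decision later.

\smartparagraph{Hiding an Update}
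Let many threads each start an update of $k$ steps. We look for a thread $q$ whose progress can be varied without the others noticing. If $q$ is about to access a cell that few threads want, we reserve the cell for $q$ and keep everyone else away. If many threads want the cell, we find a group of steps that includes the step of $q$ and another group that omits it, both leaving the same value. For fetch-and-increment, say, any other thread can stand in for $q$.

This gives executions $E_0,\dots,E_k$ in which $q$ has taken $0,\dots,k$ steps. We call this number the \emph{phase} of $q$. Neighboring executions either end in the same memory, or do so after we append one step of $q$ to the shorter one.

For a queue this is enough. Finish each $E_j$ with the enqueue of a marker. The proof must then fix the items ahead of the marker. Appending a step of $q$ cannot change them, and a dequeuer can read them off the memory. Hence the item of $q$ is ahead of the marker in all phases or in none. This is absurd, since $q$ has returned in phase $k$ and has not started in phase $0$.

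\smartparagraph{Blocking a Cut}
Scans are harder. The order of inserts on different keys leaves no mark on the final contents, and a pending scan may return any state from its past. Two extensions of one execution may therefore yield different results. What remains is that all results lie on one sequence of states, so the sets of updates they reflect form a chain.

We exploit this by hiding many updates, each in an independent random phase. We then run two inserts, the \emph{anchors}, one after the other. Suppose the scan reports the first anchor but not the second. It must reflect all hidden updates of phase $k$ and none of phase $0$. For some $j$, it thus reflects many more updates of phase $j$ than of phase $j-1$. But the chain is fixed before we decide which of these updates are in phase $j$, because that decision can be postponed until after the second anchor. A fixed chain is unlikely to be so well correlated with fresh coin flips. So the scan cannot place its cut between the anchors.

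\smartparagraph{Blocking All Cuts}
We repeat the construction. Between two anchors, the scanner takes about $n/g^{O(k)}$ steps and the next family of updates is hidden. Both activities expose some updates of the current family. We start with enough of them that a few remain unexposed. Only the threads involved in these few are stopped forever, and all others are reused. This sustains $n/g^{O(k)}$ rounds, and the scan cannot return before the last one.

\section{Programming Model}
\label{sec:model}

\smartparagraph{Steps and Primitives}
Threads $1,\dots,n$ run deterministic code and communicate through shared cells. A \emph{step} atomically replaces the value $v$ of one cell by $f(v)$ and returns $v$ to the thread. The available functions $f$ are the \emph{primitives}. A thread is \emph{poised} at the cell of its next step. Local computation is free. A \emph{configuration} consists of the values of all cells, the \emph{memory}, and the local states of all threads.

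An \emph{execution} is a finite sequence of steps from the initial configuration. Every operation takes at least one step. It is invoked with its first step and returns with its last. A thread without a pending operation is \emph{idle}.

We need a single property of the primitives.

\begin{definition}
\label{def:hiding}
Let $g\geq2$. The primitives are \emph{$g$-hiding} if the following holds for every value $v$ and any $g$ steps of distinct threads on one cell. There are two sequences $X$ and $Y$ of these steps, each without repetitions, such that both lead from $v$ to the same value and $X$ contains a step that $Y$ does not.
\end{definition}

\begin{lemma}
\label{lem:primitives}
(i) Read, write, swap, and CAS on cells of any size are $2$-hiding. (ii) Together with fetch-and-increment and fetch-and-decrement they are $3$-hiding. (iii) Any primitives on $w$-bit cells are $(w+1)$-hiding.
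\end{lemma}

Some such restriction is needed, since a cell with unbounded size and unrestricted primitives can hold the whole data structure.

\smartparagraph{Hindsight Linearizability}
A \emph{linearization} of an execution is a legal sequential run of the data type. It contains all completed operations with their results and possibly some pending ones, and it respects the order of operations that do not overlap. Its \emph{trajectory} is the sequence of abstract states it visits, with consecutive repetitions removed.

\begin{definition}
\label{def:hindsight}
An implementation is \emph{hindsight linearizable} if one can assign to every execution $E$ a linearization, with trajectory $\tr(E)$, such that $\tr(E)$ is a prefix of $\tr(E')$ whenever $E$ is a prefix of $E'$.
\end{definition}

The definition is modeled on the linearizability rules of~\cite{MWW22}. There, a command either preserves the contents of the structure, or linearizes its own operation now, or linearizes a pure operation in a past state. No rule withdraws or reorders a past change of the contents. That paper leaves the passage from derivations to linearizations informal, and our theorems are accordingly about Definition~\ref{def:hindsight}.

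The definition permits much more than those rules. The abstract state may be any function of the entire execution so far, so history variables and other ghost state come for free. One step may linearize many operations of other threads. Even the attribution of a past change to an operation may be revised. In particular, every strongly linearizable implementation~\cite{GHW11} qualifies.

\begin{lemma}
\label{lem:padding}
Appending reads to operations preserves hindsight linearizability, and adding read to the primitives preserves being $g$-hiding.
\end{lemma}

Hence, if updates take at most $k$ steps, we may assume that they take exactly $k$. Appendix~\ref{app:model} proves both lemmas.

\section{Hiding}
\label{sec:hiding}

Fix $g$-hiding primitives and a configuration with $m$ idle threads, each about to perform an operation of exactly $k$ steps. The following construction turns some of these threads into \emph{hosts}, whose progress can be varied independently. Its idea goes back to process hiding in lower bounds for mutual exclusion~\cite{AK02,CGW23}.

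\smartparagraph{The Default Run}
We maintain a set of \emph{candidates}, initially all $m$ threads. Candidates \emph{own} pairwise disjoint sets of cells, initially empty. A candidate that is \emph{dropped} gives up its cells and takes no steps in later levels. Each level $j=1,\dots,k$ proceeds as follows.
\begin{enumerate}
\item The user of the construction may \emph{veto} up to half of the candidates. They are dropped.
\item Two candidates \emph{conflict} if one is poised at a cell owned by the other. Retain a largest conflict-free set and drop the rest.
\item For every cell at which $s\geq1$ of the remaining candidates are poised, do the following.
\begin{enumerate}
\item If $s<g$, keep one of them, $q$. It takes its step and owns the cell from now on. This is a \emph{private block} of $q$.
\item If $s\geq g$, form $\lfloor s/g\rfloor$ disjoint \emph{batches} of $g$ candidates and process them in turn. For each batch, take $X$ and $Y$ from Definition~\ref{def:hiding} for the current value of the cell, and execute $X$. Keep one candidate $q$ whose step is in $X$ but not in $Y$. This is a \emph{shared block} of $q$.
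\end{enumerate}
\item Drop all candidates that were not kept.
\end{enumerate}
The candidates left after level $k$ are the hosts. For a host $q$, let $Z(q)$ be the set of cells it owns at the end. Its \emph{crew} $T(q)$ consists of $q$ and all members of the batches of its shared blocks.

\smartparagraph{Phases}
Let $a$ assign a phase $a(q)\in\{0,\dots,k\}$ to each host. We obtain the sequence $P(a)$ from the default run by changing, for every host $q$, all blocks of $q$ at levels above $a(q)$. A private block is deleted. In a shared block, $X$ is replaced by $Y$.

\begin{lemma}[Hiding]
\label{lem:hiding}
There are at least $m/(12g)^k$ hosts. Their crews are pairwise disjoint and have at most $kg$ members, and the sets $Z(q)$ are pairwise disjoint. Every $P(a)$ can be executed, and the following holds at its end.
\begin{itemize}
\item[(H1)] Each host $q$ has taken exactly $a(q)$ steps.
\item[(H2)] The values of $Z(q)$ and the states of $T(q)$ depend only on $a(q)$. All other cells and threads do not depend on $a$.
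\item[(H3)] For each host $q$ and $1\leq j\leq k$, one of two cases applies. Either $Z(q)$ has the same values in phases $j-1$ and $j$. Or, in phase $j-1$, the next step of $q$ accesses $Z(q)$ and produces the values of phase $j$.
\end{itemize}
Moreover, every step of $P(a)$ is a step at which a candidate was poised, and not vetoed, at the respective level of the default run.
\end{lemma}

Appendix~\ref{app:hiding} contains the proof.

\section{Queues}
\label{sec:queues}

We ask little of the dequeue. Say that a queue has \emph{solo progress} if a dequeue that runs alone terminates whenever no other dequeue is pending and the item of some completed enqueue has not been returned yet. The Herlihy--Wing queue has this property.

\begin{theorem}
\label{thm:queue}
Consider a deterministic, hindsight linearizable queue for $n$ threads over $g$-hiding primitives. If it has solo progress and its enqueues take at most $k$ steps, then $n<(k+1)(12g)^k+2$. Hence $k=\Omega(\log n/\log g)$.
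\end{theorem}

The proof, in Appendix~\ref{app:queues}, is the first argument of \S\ref{sec:overview}. By Lemma~\ref{lem:primitives}, the bound is $\Omega(\log n)$ for CAS, swap, and fetch-and-increment, even on unbounded cells.

\section{Scans}
\label{sec:scans}

We now consider sets over the keys $1,\dots,n$, initially empty. The \emph{updates} are \op{insert} and \op{delete}.

\begin{theorem}
\label{thm:scan}
There is an absolute constant $c$ with the following property. Consider a deterministic, hindsight linearizable set with \op{scan} for $n$ threads and $n$ keys over $g$-hiding primitives. If its updates take at most $k$ steps, then some scan takes at least $n^2/g^{ck}$ steps. This holds even if there is only one scan, only thread $x$ updates key $x$, and no thread performs more than $n$ operations.
\end{theorem}

The proof uses only that each update changes its own key and that the scan returns the state of all keys. It therefore applies verbatim to single-writer snapshots, to maps, and to the counter array with \op{inc} and \op{copy} from~\cite{MWW22}.

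\smartparagraph{Workload}
We use the parameters
\[
  N=\Bigl\lfloor\frac{n-1}{3}\Bigr\rfloor,\qquad
  t=100k^4,\qquad
  M=\frac{N}{2(24g)^k},\qquad
  d=\Bigl\lfloor\frac M4\Bigr\rfloor,\qquad
  R=\Bigl\lfloor\frac{N}{2tkg}\Bigr\rfloor .
\]
For the construction we assume
\begin{equation}
\label{eq:size}
  M\;\geq\;2\cdot4^k(t+k),
\end{equation}
which implies $d\geq1$ and $1\leq R<N$. One thread is the \emph{scanner} and performs one scan. There are $N$ \emph{anchors} $r_1,\dots,r_N$, each of which inserts its own key once. There are two \emph{teams} of $N$ threads, numbered $0$ and $1$. A team member alternates between inserting and deleting its own key. All executions in this section follow this workload.

\smartparagraph{Protection}
The adversary works in stages, and each stage creates hosts by Lemma~\ref{lem:hiding}. Some hosts are \emph{protected}, along with their cells $Z(q)$. No step ever accesses a protected cell. We have two ways to ensure this.

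When an anchor or the scanner is about to access a protected cell, its host first loses protection.

When a set $U$ of team members is about to move, we \emph{halve}. That is, we split the protected hosts into two parts whose sizes differ by at most one. The sets $Z(q)$ are disjoint, so one of the parts has at most half of $U$ poised at its cells. Only this part stays protected. The threads of $U$ poised at its cells are \emph{blocked}.

\smartparagraph{Stages}
Stage $i=1,\dots,R+1$ works with team $i\bmod2$. It takes as input a function $a_i$ from all threads to $\{0,\dots,k\}$, of which it uses the values on its hosts. When it begins, the only protected hosts are from stage $i-1$, and so belong to the other team.
\begin{enumerate}
\item \emph{Flush.} Let $U$ be the members of the team that are not retired. Repeat $k$ times: halve with respect to the threads of $U$ that have a pending update, remove the blocked ones from $U$, and let each of the others take one step. Afterwards all of $U$ is idle.
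\item \emph{Hide.} Apply the construction of \S\ref{sec:hiding} to $U$. At each level, halve with respect to the candidates and veto the blocked ones. Execute $P(a_i)$, and protect all new hosts.
\item \emph{Anchor.} Run the insert of $r_i$ alone to completion.
\item \emph{Retire.} If $i>1$, select $t$ hosts of stage $i-1$ that are still protected. They form the set $Q_{i-1}$ of \emph{survivors}. Their crews are \emph{retired} and take no further steps. All protection of stage $i-1$ ends.
\item \emph{Scan.} If $i\leq R$, the scanner takes $d$ steps, or fewer if its scan returns.
\end{enumerate}
We resolve all free choices by fixed rules. The rules look only at thread identifiers, the ownership and protection of cells, the next steps of the threads being considered, and the values of the cells actually accessed. In particular, they never inspect the crew of a protected host or the value of a protected cell.

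\begin{lemma}
\label{lem:supply}
For all inputs, every stage creates at least $M$ hosts, and at least $t$ hosts of stage $i$ are still protected when $Q_i$ is selected.
\end{lemma}

For $i\leq R$, let $F_i$ be the execution up to the return of the insert of $r_{i+1}$. It is determined by $a_1,\dots,a_{i+1}$, and so is $Q_i$. Although the survivors are selected adaptively, the selection reveals nothing about their phases.

\begin{lemma}
\label{lem:independence}
Replace $a_i$ by a function $a_i'$ that agrees with it outside $Q_i$, keeping the other inputs. Then $Q_i$ is unchanged, and $F_i$ changes only in that $P(a_i)$ is replaced by $P(a_i')$. The rest of $F_i$ after $P(a_i)$ contains no step of the crews of $Q_i$ and no access to $Z(q)$ for $q\in Q_i$.
\end{lemma}

\smartparagraph{Cuts}
We say that stage $i$ \emph{admits a cut} if $F_i$ has an extension, possibly empty, such that
\begin{itemize}
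\item the crews of $Q_i$ take no further steps, and
\item the scan has returned a set that contains $r_i$ but not $r_{i+1}$.
\end{itemize}
This event, too, is determined by $a_1,\dots,a_{i+1}$. The next lemma is the only place where we use the prefix property of trajectories.

\begin{lemma}
\label{lem:cut}
Fix $a_1,\dots,a_{i-1}$ and $a_{i+1}$. If $a_i$ is uniformly random, then stage $i$ admits a cut with probability less than $1/4$.
\end{lemma}

A union bound over all stages would be too weak. However, the event for stage $i$ does not depend on inputs beyond $a_{i+1}$, and this lets us choose the inputs one at a time.

\begin{lemma}
\label{lem:selection}
There are inputs $a_1,\dots,a_{R+1}$ for which no stage $i\leq R$ admits a cut.
\end{lemma}

For these inputs the scan must report $r_1$, hence $r_2$, and so on up to $r_{R+1}$. It is therefore still running after $Rd$ steps, which gives Theorem~\ref{thm:scan}. Appendix~\ref{app:scans} has the proofs.

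\section{A Matching Algorithm}
\label{sec:upper}

The adversary of \S\ref{sec:scans} stops a few threads forever in each stage. An algorithm can turn this against it, by ensuring that each stopped thread spoils only one attempt of the scanner. Figure~\ref{fig:hindsight} does so. It replaces \op{publish} and \op{scan} in Figure~\ref{fig:fast} and keeps the other operations.

\begin{figure}[t]
\begin{lstlisting}
procedure publish(K) {
  log = log ++ (K,$\bot$); A[me] = log
  s = C                                  // takes effect here
  log = log with $\bot$ replaced by s; A[me] = log
}
procedure scan() {
  K = the zero vector
  for (j in 1..n) {
    publish(K); c[j] = tick()
    for (i in 1..n) l[i] = A[i]          // pass j
    K = pointwise maximum of K and all vectors in l, stamped or not
  }
  j = a pass in which no entry that is unstamped in l was seen for the first time
  return view(l, c[j])
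}
\end{lstlisting}
\caption{A hindsight linearizable variant of Figure~\ref{fig:fast}. Log entries are identified by their thread and position.}
\label{fig:hindsight}
\end{figure}

Now only the owner stamps an entry, so a call of \op{publish} takes effect at its own clock read. The difficulty moves to the scanner, which cannot tell whether an unstamped entry has taken effect. It responds by publishing the entry's vector itself. From then on the entry no longer matters. An entry that never receives a stamp thus obscures only the tick just before the pass that discovered it. Every other thread has at most one such entry, so one of $n$ ticks is unobscured. The scan learns which one only at its end, and linearizes there in hindsight.

\begin{theorem}
\label{thm:upper}
Consider sets with $n$ threads and $n$ keys, where any thread may access any key, implemented from read, write, and CAS on unbounded cells.
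\begin{enumerate}
\item[(i)] Figure~\ref{fig:fast} is linearizable. Its scans take at most $3n+2$ steps and its other operations at most $5$.
\item[(ii)] Figure~\ref{fig:hindsight} is hindsight linearizable. Its scans take $n(n+5)$ steps and its other operations at most $5$.
\item[(iii)] For every integer $0\leq h\leq\frac12\log_2n$, there is a hindsight linearizable set whose scans take $O(n^2/2^h)$ steps and whose other operations take $O(1+h)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} gives the proof. Together with Theorem~\ref{thm:scan}, part (iii) shows that the optimal scan cost in this model is $n^2/2^{\Theta(k)}$ for $k$ between a constant and a small multiple of $\log n$. The algorithms store unbounded logs and are meant to establish tightness. We do not know the exact tradeoff for $w$-bit cells.

\section{Related Work}
\label{sec:related}

\smartparagraph{Hindsight Reasoning}
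The hindsight lemma is due to O'Hearn et al.~\cite{ORVYY10} and was generalized by Feldman et al.~\cite{Feldman20}. Meyer, Wies, and Wolff internalize it through past predicates~\cite{MWW22} and temporal interpolation~\cite{MWW23}. These works provide ways to prove that a suitable past state existed. Our bounds do not depend on how this is proved. They limit every method that maintains a single abstract state and never revises it.

\smartparagraph{Future-Dependent Updates}
Delbianco et al.~\cite{Delbianco17} verify a snapshot algorithm of Jayanti by reordering past writes. Jung et al.~\cite{Jung20} use prophecy variables, and Zhang et al.~\cite{ZGT26} study the completeness of logical atomicity for linearizability. Jayanti et al.~\cite{JJYH24} obtain a complete forward method by tracking all possible abstract states at once. That method needs no prophecies, so our results should not be read as saying that prophecies are necessary. They say that some departure from a single online state is necessary. Earlier work shows this for particular algorithms, whereas we show it for all algorithms that meet given step bounds.

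\smartparagraph{Strong Linearizability}
Golab, Higham, and Woelfel~\cite{GHW11} require the whole linearization to be fixed online. The notion closest to ours is the write strong-linearizability of Hadzilacos, Hu, and Toueg~\cite{HHT21}, which requires this only of the writes to a register. They remark that it extends to other objects. Definition~\ref{def:hindsight} is a state-based form of their idea.

Strongly linearizable wait-free snapshots cannot be built from registers~\cite{DW15}. Attiya, Castañeda, and Enea~\cite{ACE24,ACE25} rule out strongly linearizable lock-free queues from fetch-and-add, swap, and other non-universal primitives. Like our queue proof, they use that a completed enqueue commits the order. These are computability results, and they disappear once CAS is available. With CAS, Hwang and Woelfel~\cite{HwangW21} modify the Harris list and the Michael--Scott queue to make them strongly linearizable. We know of no earlier step bound that separates write strong-linearizability from linearizability in the presence of CAS.

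\smartparagraph{Snapshots}
Constant-step updates with linear scans were achieved by Riany, Shavit, and Touitou~\cite{RST01} for single-writer snapshots and by Jayanti~\cite{Jayanti05} for multiple writers. Figure~\ref{fig:fast} takes its cooperative stamping from Wei et al.~\cite{Wei21}, and we claim no novelty for it. The pigeonhole argument over threads in Figure~\ref{fig:hindsight} resembles that of Afek et al.~\cite{Afek93}, whose updates, however, contain a full scan.

\smartparagraph{Lower Bound Techniques}
Keeping threads invisible by selecting independent sets in a conflict graph is a standard technique for mutual exclusion~\cite{AK02}. Chan, Giakkoupis, and Woelfel~\cite{CGW23} hide the steps of arbitrary $w$-bit primitives by a counting argument, and our shared blocks are a simple case of that idea. What we add is the argument on chains of views under random phases, and a schedule that keeps some updates hidden at all times while reusing almost all threads.

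\appendix

\section{Proofs of Section~\ref{sec:model}}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:primitives}]
(i) Consider two steps and a value $v$. If one step leaves $v$ unchanged, let $X$ be this step and let $Y$ be empty. Otherwise, suppose one step $e'$ is a write or a swap, and call the other $e$. Take $X=ee'$ and $Y=e'$. In the remaining case both are CAS steps that expect $v$ and change it. Then $e'$ fails after $e$, so take $X=ee'$ and $Y=e$.

(ii) Among three steps, either two are covered by (i) or two are increments or decrements. If the latter two have the same sign, let $X$ be one and $Y$ the other. If not, let $X$ contain both and let $Y$ be empty.

(iii) Order the $w+1$ steps. Their $2^{w+1}$ subsequences lead to at most $2^w$ values, so two different subsequences lead to the same value. One of them contains a step that the other lacks. Call it $X$.
\end{proof}

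\begin{proof}[Proof of Lemma~\ref{lem:padding}]
For an execution $E$ of the padded implementation, let $E^\circ$ be $E$ without the appended reads. Every operation completed in $E$ is completed in $E^\circ$ with the same result. If one operation precedes another in $E$, it also does in $E^\circ$. So the linearization of $E^\circ$ is one of $E$, and the map $E\mapsto E^\circ$ preserves prefixes. For the second claim, if one of the $g$ steps is a read, let $X$ be that step and let $Y$ be empty.
\end{proof}

\section{Proof of Lemma~\ref{lem:hiding}}
\label{app:hiding}

\smartparagraph{Counting}
In each level, the veto leaves at least half of the candidates. Each candidate is poised at a cell owned by at most one other candidate. So every subgraph of the conflict graph has at most as many edges as vertices, and hence a vertex of degree at most $2$. The graph is thus $3$-colorable, and item (2) leaves at least a third. Of the $s$ candidates at a cell, item (3) keeps at least $s/(2g)$. This gives the bound $m/(12g)^k$.

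A host is the kept member of exactly one block per level. The other members of a batch are dropped at the end of that level, so they are not hosts and belong to no later batch. Hence the crews are disjoint and have at most $1+k(g-1)\leq kg$ members. A candidate acquires a cell only if no other remaining candidate owns it or accesses it at that level. Hence ownership stays disjoint.

\smartparagraph{Ownership}
We note the following fact about the default run.
\begin{quote}
$(\ast)$ Once a host $q$ owns a cell, all later accesses to this cell are private blocks of $q$.
\end{quote}
Indeed, $q$ is never dropped, so item (2) drops every other candidate poised at the cell. If $q$ itself is poised there, it is alone, and $1<g$ makes its block private.

\smartparagraph{Executing $P(a)$}
We compare $P(a)$ with the default run, block by block. At a given point, the \emph{territory} of a host $q$ consists of $q$, the cells it owns so far, and the members of its batches processed so far. We prove this invariant:
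\begin{itemize}
\item Cells and threads outside all territories are as in the default run.
\item The state of the territory of $q$ depends only on $a(q)$. It is as in the default run until the first block of $q$ at a level above $a(q)$.
\end{itemize}
The invariant holds initially. Consider the next block.

\textit{Case 1: The block does not belong to a host.} Its participants are candidates at this level and are not hosts, so they lie outside all territories. By $(\ast)$, so does its cell. The block therefore runs as in the default run.

\textit{Case 2: The block belongs to a host $q$, at a level at most $a(q)$.} Its participants and its cell lie in the territory of $q$ or outside all territories. They are in their default states, and the block runs as in the default run.

\textit{Case 3: The block is a private block of a host $q$, at a level above $a(q)$.} It is deleted. If its cell newly joins the territory, the cell has the value it had before this block in the default run. That value does not depend on $a$.

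\textit{Case 4: The block is a shared block of a host $q$, at a level above $a(q)$.} By $(\ast)$ its cell is outside all territories, and so are the members of the batch other than $q$. They are in their default states, and $Y$ contains no step of $q$. Hence $Y$ can be executed, and it leaves the same value as $X$. The members of the batch join the territory in states that do not depend on other phases.

This proves the invariant, and with it (H1), (H2), and the last claim of the lemma.

For (H3), note how the final values of $Z(q)$ arise. Each cell starts from the value it has in the default run just before $q$ acquires it. By $(\ast)$, it is then changed only by the private steps of $q$ at levels up to $a(q)$. If the block of $q$ at level $j$ is shared, phases $j-1$ and $j$ give the same values. If it is private, they differ by the $j$-th step of $q$. In phase $j-1$, the host has taken its first $j-1$ steps as in the default run and is poised to take exactly that step. \qed

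\section{Proof of Theorem~\ref{thm:queue}}
\label{app:queues}

Suppose $n-2\geq(k+1)(12g)^k$. Let threads $1,\dots,n-2$ each enqueue a distinct item. Thread $n-1$ enqueues a further item, the marker. Thread $n$ dequeues until it obtains the marker.

Lemma~\ref{lem:hiding}, without vetoes, gives at least $k+1$ hosts among the first $n-2$ threads. Execute $P(a)$ with all phases equal to $k$, and then the enqueue of the marker alone. That enqueue accesses at most $k$ cells, so it avoids $Z(q)$ for some host $q$. Let $E_j$ be the same execution with the phase of $q$ changed to $j$. By (H2), the enqueue of the marker takes the same steps in all $E_j$.

The execution $E_j$ contains no dequeues, and the enqueue of the marker is complete. So $\tr(E_j)$ lists a sequence of enqueued items that includes the marker. Let $I_j$ be the set of items before the marker.

Extend $E_j$ by any steps of the enqueuers, and then run thread $n$ alone. By solo progress it eventually obtains the marker. The trajectory of this execution extends $\tr(E_j)$, so the items enqueued before the marker in its linearization are exactly $I_j$. Hence thread $n$ obtains exactly $I_j$ before the marker.

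Let $1\leq j\leq k$. By (H2) and (H3), and because the marker's enqueue avoids $Z(q)$, the execution $E_j$ ends in the same memory as either $E_{j-1}$ or $E_{j-1}$ followed by one step of $q$. Thread $n$ starts from its initial state, so it obtains the same items in both. Thus $I_{j-1}=I_j$, and so $I_0=I_k$.

By (H1), the enqueue of $q$ precedes that of the marker in $E_k$, so its item is in $I_k$. It has not been invoked in $E_0$, so its item is not in $I_0$. This is a contradiction. \qed

\section{Proofs of Section~\ref{sec:scans}}
\label{app:scans}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
At most $R\cdot t\cdot kg\leq N/2$ threads are ever retired, so every flush starts with $|U|\geq N/2$. Each of its $k$ iterations removes at most half of $U$. A pending update has at most $k$ steps left, so the flush ends with at least $N/2^{k+1}$ idle threads. Halving blocks at most half of the candidates, so the vetoes are admissible. Lemma~\ref{lem:hiding} then gives at least $N/(2^{k+1}(12g)^k)=M$ hosts.

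The insert of $r_i$ and the steps of the scanner remove protection from at most $k+d$ of these hosts. By \eqref{eq:size} we have $k+d\leq M/2$, so at least $4^k(t+k)$ stay protected. Stage $i+1$ halves $2k$ times, which leaves at least $t+k$. The insert of $r_{i+1}$ leaves at least $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:independence}]
The hosts of stage $i$, their crews, and their cells are determined before $a_i$ is used. The members of $Q_i$ are protected from the end of $P(a_i)$ to the end of $F_i$. During this time no step accesses their cells. For the hiding phase of stage $i+1$, this holds both in its default run and in $P(a_{i+1})$, by the vetoes and the last claim of Lemma~\ref{lem:hiding}. Their crews take no steps either, because stage $i+1$ uses the other team.

By (H2), the configurations after $P(a_i)$ and $P(a_i')$ differ only in $Z(q)$ and $T(q)$ for $q\in Q_i$. In the run with $a_i$, neither a step nor a choice of the adversary consults these values or states. By induction over its steps and choices, the run with $a_i'$ takes the same steps and makes the same choices, including that of $Q_i$.
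\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
By Lemma~\ref{lem:independence}, the possible inputs $a_i$ fall into classes. Within a class, the set $Q=Q_i$ and the values of $a_i$ outside $Q$ are fixed, and the values on $Q$ are arbitrary. It suffices to prove the bound within one class. So let $a\colon Q\to\{0,\dots,k\}$ be uniformly random, and write $F(a)$ for the resulting execution $F_i$.

Each $q\in Q$ is idle before the hiding phase of stage $i$. Its \emph{earlier} updates are those completed by then. They do not depend on $a$, and they precede the insert of $r_i$. We say that a set $V$ of keys \emph{flips} $q$ if the membership of key $q$ in $V$ differs from its membership after the earlier updates. Put
\[
  \mu=\frac{t}{k+1},\qquad \Delta=\frac{\mu}{2k}.
\]

\smallskip\noindent\textit{Step 1: An order that does not depend on the last coin flips.}
Fix $j\in\{1,\dots,k\}$ and let
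\[
  S_j=\{\,q\in Q\mid a(q)\in\{j-1,j\}\,\}.
\]
Let $a^j$ be obtained from $a$ by setting all phases in $S_j$ to $j-1$. Note that $a^j$ determines $S_j$. In $F(a^j)$, each $q\in S_j$ invokes at most one update beyond its earlier ones. Order $S_j$ by the position at which this update changes key $q$ in $\tr(F(a^j))$. Threads for which it does not appear come last, ordered by identifier. This order $\prec_j$ depends only on $a^j$.

\smallskip\noindent\textit{Step 2: A cut flips an initial segment.}
Suppose stage $i$ admits a cut, by an extension $F(a)\gamma$ in which the scan returns $V$. We claim that, for every $j$, the members of $S_j$ flipped by $V$ form an initial segment of $\prec_j$.

Consider the hosts $q\in S_j$ with $a(q)=j$ for which the second case of (H3) applies. Let $\delta$ consist of one step of each of them. By Lemma~\ref{lem:independence}, their states and cells at the end of $F(a^j)$ are as they were at the end of the hiding phase of stage $i$. So $F(a^j)\delta$ is an execution. By (H2), (H3), and the disjointness of the sets $Z(q)$, it ends in the same memory as $F(a)$. The two executions also agree on the states of all threads outside the crews of $Q$. These crews take no step in $\gamma$. Hence $F(a^j)\delta\gamma$ is an execution in which the scan returns $V$.

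Thus $V$ is a state on $\tr(F(a^j)\delta\gamma)$, and this trajectory extends $\tr(F(a^j))$. The insert of $r_{i+1}$ is complete in $F(a^j)$, and its key is never deleted. So the last state of $\tr(F(a^j))$ and all later states contain $r_{i+1}$. Since $V$ does not, $V$ is a state on $\tr(F(a^j))$.

Since $V$ contains $r_i$, it occurs there after the insert of $r_i$, and hence after all earlier updates of the members of $Q$. So $V$ flips $q\in S_j$ exactly if the one further update of $q$ occurs before $V$. This proves the claim.

\smallskip\noindent\textit{Step 3: Initial segments are balanced.}
Give $q\in S_j$ the sign $+1$ if $a(q)=j$ and $-1$ otherwise. Conditioned on $a^j$, the order $\prec_j$ is fixed and the signs are independent and uniform. Let $\mathcal B_j$ be the event that some initial segment has a sum of signs of absolute value at least $\Delta$. Kolmogorov's maximal inequality gives $\Pr[\mathcal B_j\mid a^j]\leq|S_j|/\Delta^2$. The expectation of $|S_j|$ is $2\mu$, so
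\[
  \Pr[\mathcal B_j]\;\leq\;\frac{2\mu}{\Delta^2}\;=\;\frac{8k^2}{\mu}.
\]
Let $\mathcal B_0$ be the event that fewer than $\mu/2$ members of $Q$ have phase $k$. Their number has mean $\mu$ and variance at most $\mu$, so $\Pr[\mathcal B_0]\leq4/\mu$ by Chebyshev's inequality. The probability that one of $\mathcal B_0,\dots,\mathcal B_k$ occurs is at most
\[
  \frac{8k^3+4}{\mu}\;\leq\;\frac{12k^3\cdot2k}{100k^4}\;<\;\frac14 .
\]

\smallskip\noindent\textit{Step 4: Conclusion.}
Suppose none of these events occurs, and yet $F(a)\gamma$ is a cut with result $V$. Let $\nu_j$ be the number of members of $Q$ of phase $j$ that $V$ flips. As $V$ contains $r_i$, the scan is linearized after the insert of $r_i$. The members of $Q$ take no steps after the hiding phase of stage $i$.

By (H1), a member of phase $0$ has performed only its earlier updates, so $\nu_0=0$. A member of phase $k$ has completed exactly one more update, before the insert of $r_i$. So $V$ flips all members of phase $k$, and $\nu_k\geq\mu/2$. By Step 2, the difference $\nu_j-\nu_{j-1}$ is the sum of signs over an initial segment of $\prec_j$, so it is less than $\Delta$. Summing over $j$ gives $\nu_k<k\Delta=\mu/2$, a contradiction.
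\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Given $a_1,\dots,a_{i-1}$, call $a_i$ \emph{safe} if stage $i$ admits a cut for at most half of all $a_{i+1}$. By Lemma~\ref{lem:cut}, the stage admits a cut for less than a quarter of all pairs $(a_i,a_{i+1})$. So more than half of all $a_i$ are safe.

Choose a safe $a_1$. Suppose $a_1,\dots,a_i$ are chosen and $a_i$ is safe. For at least half of all $a_{i+1}$, stage $i$ admits no cut. If $i<R$, more than half of all $a_{i+1}$ are safe, so we can choose one with both properties. If $i=R$, we need only the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
First assume \eqref{eq:size}. Run all stages with the inputs from Lemma~\ref{lem:selection}. Each thread starts at most one operation per stage, and there are $R+1\leq n$ stages. Then run the scanner alone. If its scan never returns, it exceeds every bound and we are done. Otherwise, let $V$ be its result.

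The scan starts after the insert of $r_1$ has returned, so $r_1\in V$. Suppose $r_{R+1}\notin V$. Then there is $i\leq R$ with $r_i\in V$ and $r_{i+1}\notin V$. The whole execution extends $F_i$, and the crews of $Q_i$ take no steps after $F_i$. So stage $i$ admits a cut, contrary to the choice of inputs.

Hence $r_{R+1}\in V$, and the scan had not returned when that insert was invoked. It therefore took all of its $d$ steps in each of the first $R$ stages. Using $\lfloor x\rfloor\geq x/2$ for $x\geq1$, its number of steps is at least
\[
  Rd\;\geq\;\frac{N}{4tkg}\cdot\frac M8\;=\;\frac{N^2}{6400\,k^5\,g\,(24g)^k}.
\]
Here $N\geq n/6$, and the denominator is $g^{O(k)}$ because $g\geq2$ and $k\geq1$. This is the claimed bound.

If \eqref{eq:size} fails, then $n\leq g^{O(k)}$. For a large enough absolute constant $c$, the claimed bound is then at most one step.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}
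\label{app:upper}

The step counts in parts (i) and (ii) can be read off the code. For correctness, we first treat the operations that both algorithms share.

Fix an execution. Suppose some calls of \op{publish}, including all completed ones, are assigned an \emph{effect step}. This step occurs after the call's first write and no later than its return. For a moment $\theta$ between steps, let $G(\theta)$ be the pointwise maximum of the vectors whose effect step precedes $\theta$. We refine each effect step into \emph{raises}, each of which increases one component of $G$ by one, taking keys in increasing order.

\begin{lemma}
\label{lem:frontend}
Suppose that every completed scan returns the keys at which $G(\theta)$ is odd, for some moment $\theta$ during the scan. Then the execution has a linearization whose trajectory starts from the empty set and flips key $x$ at each raise of component $x$.
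\end{lemma}

\begin{proof}
The cells $\op{B}[x]$ only grow, in increments of one. Every vector passed to \op{publish} is at most $\op{B}$ at the time of the call. For \op{search}, \op{insert}, and \op{delete} this is immediate, since $\op{B}[x]\geq v+1$ after the CAS whether or not it succeeds. A scan publishes only maxima of vectors published before. Hence $G\leq\op{B}$ at all times.

At the raise of $G(x)$ to $v$, linearize the operation whose CAS set $\op{B}[x]$ to $v$, with result \op{true}. It is an insert if $v$ is odd and a delete otherwise. Its CAS has already happened, since $G\leq\op{B}$. It has not returned earlier, since its own call of \op{publish} would have raised $G(x)$ to at least $v$. For the same reason, every completed operation with a successful CAS on $\op{B}$ is linearized in this way.

Any other completed operation on $x$ publishes a version $u$ and returns a result that is correct when $G(x)=u$. Right after its first step we have $G(x)\leq\op{B}[x]\leq u$. After the effect step of its call of \op{publish} we have $G(x)\geq u$. So $G(x)=u$ at some point in between, possibly between two raises. Linearize it there. Linearize each completed scan at its moment $\theta$, and omit the remaining pending operations.

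Every operation is placed within its duration, and the contents are always the keys at which $G$ is odd. So this is a linearization with the stated trajectory.
\end{proof}

Consider a call of \op{tick} that returns $c$. The clock changes from $c$ to $c+1$ exactly once, after the call's read and no later than its CAS. Let $\theta_c$ be the moment just before this change. A read of the clock precedes $\theta_c$ if and only if it returns at most $c$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
If an entry is stamped in the execution, let its effect step be the clock read whose value was installed as the stamp. This read follows the write of the entry. It precedes the successful CAS, which is no later than the owner's CAS. So the assignment is admissible.

Consider a completed scan whose tick returned $c$. Entries with stamp at most $c$ are exactly those whose effect step precedes $\theta_c$. Each of them was written before $\theta_c$, so the scan sees it. If it is unstamped when seen, the log returned by \op{stamp} contains it with its stamp. Hence the scan returns the keys at which $G(\theta_c)$ is odd, and Lemma~\ref{lem:frontend} applies.
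\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let the effect step of each call of \op{publish} be its own clock read. The sequence of raises of an execution is then a prefix of that of every extension. By Lemma~\ref{lem:frontend}, it remains to check the result of a completed scan.

In the last pass, the scanner's own log is fully stamped, and every other log has at most one unstamped entry. Each of these at most $n-1$ entries was first seen in one pass. So a pass $j$ as required by the code exists. Let $c=\op{c}[j]$, and let $W$ be the maximum of the vectors that have stamp at most $c$ in the last pass. We show $W=G(\theta_c)$.

Each of these vectors took effect before $\theta_c$, so $W\leq G(\theta_c)$.

Conversely, consider an entry that took effect before $\theta_c$. It was written before $\theta_c$, so it is seen in pass $j$ and in the last pass. If it is stamped in the last pass, its stamp is at most $c$ and its vector is at most $W$. Otherwise, by the choice of $j$, it was first seen in a pass before $j$. Its vector is then at most the vector $\op{K}$ that the scanner published in iteration $j$. That call precedes the tick of iteration $j$, so its stamp is at most $c$, and $\op{K}\leq W$. Hence $G(\theta_c)\leq W$.
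\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
We use the $f$-array of Jayanti~\cite{Jayanti02}, with $f$ the identity. It is a wait-free linearizable array of $b$ single-writer entries. Writing an entry takes $O(1+\log b)$ steps, and reading all entries takes $O(1)$ steps if a cell can hold them all. It is built from load-linked/store-conditional, which CAS on unbounded cells simulates in $O(1)$ steps using sequence numbers.

Split $\op{A}$ into groups of at most $2^h$ logs and store each group in such an array. A call of \op{publish} now takes $O(1+h)$ steps and a pass takes $O(n/2^h)$. A scan takes $O(n(n/2^h+1+h))=O(n^2/2^h)$ steps, as $h\leq\frac12\log_2n$.

The proof of (ii) uses about $\op{A}$ only that it behaves as a linearizable array. The effect steps are still reads of the atomic clock, so the trajectories do not depend on how the accesses to $\op{A}$ are linearized. The proof therefore applies unchanged.
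\end{proof}

\end{document}
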